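\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb,geometry,booktabs}

\newcommand{\E}{\mathsf E}
\newcommand{\PP}{\mathsf P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cS}{\mathcal S}
\newcommand{\ud}{\,\mathrm d}
\newcommand{\e}{\mathrm e}
\newcommand{\ind}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\title[The critical risk aversion for annuitization thresholds]{Optimal annuitization with stochastic mortality:\\ the critical risk aversion for threshold rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

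\begin{document}

\begin{abstract}
Buttarazzi, De Angelis and Stabile showed that a risk-neutral individual with a piecewise deterministic mortality force annuitizes according to a single, possibly degenerate, wealth threshold. We determine how much risk aversion this conclusion tolerates. Utility is a power with relative risk aversion $R\ne1$, the purchase carries a fixed positive fee, and the fund is a geometric Brownian motion with non-negative logarithmic drift, independent of mortality. Threshold rules are optimal for all bounded mortality forces, annuity prices and bequest weights if and only if $R\le R_c$. The constant $R_c\approx0.302$ solves an explicit equation and does not depend on the market. With a single health shock the critical value is exactly $1/3$, while constant mortality gives a threshold for every $R$. Above the critical values we construct models, in general with large mortality rates, in which any open subset of a wealth interval can be removed from the annuitization region by changing only the law of the first shock.
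\end{abstract}

\maketitle

\section{Introduction}

A retiree who keeps savings in a risky fund may at any time exchange them for a life annuity. The exchange cannot be undone, and its value depends on the retiree's health, which changes unpredictably. Advice on this decision is easiest to follow when it is a threshold rule: buy once wealth crosses a level determined by current health.

Buttarazzi, De Angelis and Stabile \cite[Thm.~2.7]{BDS} prove that the optimal rule has this form when the fund is a geometric Brownian motion, the mortality force makes finitely many random jumps, and utility is linear. In particular, if there is an acquisition fee, the annuitization region in each health state is empty or a half-line $[b,\infty)$. They leave risk aversion aside.

In this paper we find how far their theorem extends to power utility with relative risk aversion $R\neq1$. Suppose that the fee is positive and that the logarithm of the fund has non-negative drift, as in the calibration of \cite{BDS}. The table shows when a threshold rule is optimal for every mortality force in a given class, whatever the annuity price and the bequest weight.
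\begin{center}
\begin{tabular}{ll}
\toprule
Class of mortality forces & Exact range of $R$\\
\midrule
constant & all $R$\\
one jump & $R\le 1/3$\\
any finite number of jumps & $R\le R_c\approx0.302$\\
any bounded process independent of the fund & $R\le R_c$\\
\bottomrule
\end{tabular}
\end{center}
Outside these ranges, allowing a few more thresholds does not repair the theorem. The annuitization region can have infinitely many components, and it can meet an interval in a Cantor set.

\subsection{Annuitization regions in earlier work}
The framework of \cite{BDS} develops that of Hainaut and Deelstra \cite{HD} and De Angelis and Stabile \cite{DS}, who study a risk-neutral individual with time-dependent mortality. Buttarazzi \cite{B} has since solved the one-shock case in closed form, again with linear utility.

Risk aversion has been studied with deterministic mortality. Milevsky and Young \cite{MY} use power utility without a fixed fee, so that wealth factors out and the optimal time is deterministic. When preferences change at the purchase, Stabile \cite{S} obtains a threshold and Liang, Peng and Guo \cite{LPG} obtain an interval. Outside annuitization, Rodosthenous and Zhang \cite{RZ} find stopping regions with two components for a call option whose killing rate depends on the asset price. In our problem preferences do not change, and the killing rate is independent of the asset. The gaps require both risk aversion and changes in mortality.

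\subsection{Mathematical contribution}
Let $x$ be wealth, $K$ the fee, $\sigma$ the volatility, and $a$ the individual's valuation of a unit annuity. Put $z=1-K/x$. The constant $R_c$ comes from comparing two curves in the $(a,z)$-plane.

The first is a lower bound on the purchase level. For $R<1$ and non-negative logarithmic drift, no mortality force makes it optimal to buy when $z<\kappa\sigma\sqrt a$. The constant $\kappa$ comes from a Brownian problem with a known remaining lifetime. The second curve is $z=\sigma\sqrt{aR(R+1)/2}$. Above it, the discounted marginal utility cost of the fee has non-positive drift. The curves coincide at $R=R_c$.

For $R\le R_c$ we truncate the marginal cost along the first curve and obtain a supermartingale for every mortality force. This gives a nonlinear version of the estimate used in \cite[Prop.~5.7]{BDS} to exclude bounded stopping intervals. For $R>R_c$ the purchase can occur where the gain from waiting increases with $z$. We then prescribe the value function and recover the law of the shock from a Volterra equation. The main point is to prove that its solution is a positive measure.

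Several tools are classical. We use the ratio method of Beibel and Lerche \cite{BL}, a factorization argument of the kind in \cite{CST}, square-root boundaries as in Shepp \cite{Sh} and Ekstr\"om and Wanntorp \cite{EW}, and Erlang approximation of a fixed horizon as in Carr \cite{C}.

\subsection{Structure of the paper}
Section~\ref{s:form} gives the model and the main theorems, and Section~\ref{s:num} illustrates them. Section~\ref{s:const} solves the problem with constant mortality. Section~\ref{s:pos} proves the threshold results, and Section~\ref{s:neg} constructs the examples. The appendix establishes the properties of $R_c$.

\section{Problem Formulation}\label{s:form}

\subsection{The fund and the mortality force}
The fund pays dividends at rate $\alpha\ge0$ and satisfies
\[
\mathrm dX_t=gX_t\ud t+\sigma X_t\ud B_t,\qquad X_0=x>0,
\]
with $\sigma>0$. In the notation of \cite{BDS}, $g=\theta-\alpha$. The generator $\cL$ of $X$ satisfies $\cL x^s=\chi(s)x^s$, where $\chi(s)=gs+\frac12\sigma^2s(s-1)$.

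Let $(\cH_t)$ be a filtration independent of $B$, satisfying the usual conditions, with $\cH_0$ trivial. A \emph{mortality force} is an $(\cH_t)$-progressive process $(\mu_t)$ with values in $[\mu_m,\mu_M]\subset(0,\infty)$. We regard $\mu_m$ as fixed, while $\mu_M$ may depend on the process. Let $(\cF_t)$ be the usual augmentation of the filtration generated by $B$ and $(\cH_t)$. For a discount rate $\rho>0$, put $r_m=\rho+\mu_m$ and
\[
D_t=\e^{-\int_0^t(\rho+\mu_s)\ud s},\qquad
a_t=D_t^{-1}\,\E\Big[\int_t^\infty D_s\ud s\Bigm|\cH_t\Big]\in(0,1/r_m].
\]
We take a c\`adl\`ag version of the \emph{annuity value} $a$. By independence, $D_ta_t+\int_0^tD_s\ud s$ is a bounded $(\cF_t)$-martingale.

The models of \cite{BDS}, which we call \emph{$N$-jump models}, have states $(n,\mu)$ with $0\le n\le N$. In state $(n,\mu)$ the mortality force is $\mu$. At rate $\lambda_{n+1}$ the state jumps to $(n+1,\mu')$, where $\mu'$ has law $q(n,\mu,\cdot)$, and $\lambda_{N+1}=0$.

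\subsection{Optimization problem}
Fix $R>0$, $R\ne1$, and let $p=1-R$ and $u(y)=y^p/p$. A purchase at time $\tau$ yields the income $c(X_\tau-K)$, where $c>0$ and $K\in\mathbb R$. Before the purchase, the individual receives utility $u(\alpha X_t)$ per unit time, and $\nu u(X_t)$ in case of death, where $\nu\ge0$. The parameter ranges of \cite{BDS} correspond to $c=\hat\rho+\hat\mu>\mu_m$ and $\nu\le1$.

We integrate out the time of death as in \cite[Prop.~A.1]{BDS} and divide by $c^p$. With $k(\mu)=(\alpha^p+\nu\mu)/c^p$, the problem becomes
\begin{equation}\label{V}
V(x)=\sup_\tau\E\Big[\int_0^\tau D_tk(\mu_t)u(X_t)\ud t+\ind_{\{\tau<\infty\}}D_\tau a_\tau u(X_\tau-K)\Big].
\end{equation}
The supremum is over $(\cF_t)$-stopping times with $X_\tau>K$ on $\{\tau<\infty\}$. The following assumption is in force throughout. For $R<1$ it reduces to the condition $r_m>g$ of \cite{BDS}.

\begin{assumption}\label{ass}
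We have $r_m>\max\{g,\chi(p)\}$. If $R>1$, then $\alpha>0$.
\end{assumption}

The maximum of a Brownian motion with negative drift is exponentially distributed, so the assumption gives
\begin{equation}\label{sup}
\E\Big[\sup_{t\ge0}\e^{-r_mt}X_t^p\Big]\le Cx^p,\qquad \e^{-r_mt}X_t^p\to0\quad\text{a.s.}
\end{equation}
For $K>0$ it follows that $|V(x)|\le Cx^p$, with $C$ depending on the mortality force only through $\mu_m$ and $\mu_M$.

The \emph{annuitization region} is $\cS=\{x>\max(K,0):V(x)=a_0u(x-K)\}$. The value is homogeneous of degree $p$ in $(x,K)$. We can therefore define an \emph{excess value} $w\ge0$, independent of $K$, by
\[
V(x)=a_0u(x-K)+x^pw(z),\qquad z=1-K/x>0.
\]
The variables $x$ and $z$ are always related in this way.

\subsection{Recursive formulation and a comparison lemma}
Let $K>0$, and let $i=(n,\mu)$ be a state of an $N$-jump model. Write $V_i,a_i,w_i,\cS_i$ for the quantities associated with the initial state $i$. Put $\lambda=\lambda_{n+1}$ and $r_i=\rho+\mu+\lambda$, and let a hat denote the average over the next state. Conditioning on the first jump gives $r_ia_i=1+\lambda\hat a_i$ and
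\begin{equation}\label{rec}
V_i(x)=\sup_\tau\E\Big[\int_0^\tau\e^{-r_it}\big(k(\mu)u+\lambda\hat V_i\big)(X_t)\ud t+\ind_{\{\tau<\infty\}}\e^{-r_i\tau}a_iu(X_\tau-K)\Big],
\end{equation}
where $\tau$ is now an admissible Brownian stopping time. This is the dynamic programming formula of \cite[Prop.~2.5]{BDS}, whose derivation does not use linearity of $u$.

A direct calculation gives $\cL(x^pw(z))=x^p\cA w(z)$, where
\[
\cA w=\tfrac12\sigma^2(1-z)^2w''+(g-\sigma^2R)(1-z)w'+\chi(p)w.
\]
Define the running gain
\begin{equation}\label{m}
m(z;k,a)=\frac{k-z^p}{p}+a\Big(gz^{-R}-\tfrac12\sigma^2Rz^{-R-1}\Big),
\end{equation}
and put $m_i=m(\cdot\,;k(\mu),a_i)$. If $\bar V=a_iu(x-K)+x^p\bar w(z)$, then for $x>K$
\begin{equation}\label{lag}
(\cL-r_i)\bar V+k(\mu)u+\lambda\hat V_i=x^p\big[(\cA-r_i)\bar w+m_i+\lambda\hat w_i\big].
\end{equation}

\begin{lemma}\label{comp}
Let $0<z_1<1$, and let $\bar w\in C^2([z_1,1))$ be non-negative and vanish near $1$. Suppose that $\bar w(z_1)\ge w_i(z_1)$ and $(\cA-r_i)\bar w+m_i+\lambda\hat w_i\le0$ on $[z_1,1)$. Then $w_i\le\bar w$ on $[z_1,1)$.
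\end{lemma}

\begin{proof}
Start above $x_1=K/(1-z_1)$ and let $\tau_1$ be the hitting time of $x_1$. By the strong Markov property, the payoff of $\tau$ in \eqref{rec} is at most the payoff of $\tau\wedge\tau_1$ with terminal reward $\bar V$. It\^o's formula and \eqref{lag} bound the latter by $\bar V(x)$. The localization is removed using \eqref{sup}, since $|\bar V|\le Cx^p$ on $[x_1,\infty)$.
\end{proof}

\subsection{Optimal annuitization strategies}
For $0<p<1$, let $F(s)=\E[(s+B_1)_+^{2+p}]$. The next lemma is proved in the appendix.

\begin{lemma}\label{kappa}
The function $s^p/F(s)$ has a unique maximizer $\kappa=\kappa_p$ on $(0,\infty)$. The function
\[
R\mapsto\kappa_{1-R}^2-\tfrac12R(R+1)
\]
is continuous and strictly decreasing on $(0,1)$. It has a zero $R_c$, and $0.27<R_c<1/3$.
\end{lemma}

\begin{theorem}[Threshold rules]\label{pos}
Assume $g\ge\sigma^2/2$, and let $c>0$ and $\nu\ge0$.
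\begin{itemize}
\item[(i)] Let $0<R\le R_c$. For every mortality force there is $z_0\in(0,\infty]$ such that, for every $K\in\mathbb R$,
\[
\cS=\{x>0:\ 1-K/x\ge z_0\}.
\]
\item[(ii)] Let $0<R\le1/3$ and $K>0$. In every state of every $1$-jump model, the annuitization region is empty or a half-line $[b,\infty)$.
\end{itemize}
\end{theorem}

Part (i) leaves only the four strategies found in \cite{BDS}: buy above a level, buy below a level, buy at once, or never buy.

\begin{theorem}[Arbitrary gaps]\label{neg}
Fix $K>0$, $R\ne1$, and parameters $g,\sigma,\alpha,\rho,\mu_m$ satisfying Assumption~\ref{ass}. Suppose that one of the following holds:
\[
\textup{(a) } R>1/3;\qquad \textup{(b) } R_c<R\le1/3;\qquad \textup{(c) } 0<R<1\text{ and }\chi(-R)>r_m.
\]
Then one can choose $c>\mu_m$, $\nu\in(0,1]$, numbers $K<\underline x<\overline x$, an initial state $(0,\mu_0)$, and all the data of an $N$-jump model except $q(0,\mu_0,\cdot)$, with the following property. For every open set $O\subset(\underline x,\overline x)$ there is a law $q(0,\mu_0,\cdot)$ such that
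\[
\cS_{(0,\mu_0)}\cap[\underline x,\infty)=[\underline x,\infty)\setminus O.
\]
The initial annuity value does not depend on $O$. In cases \textup{(a)} and \textup{(c)} one can take $N=1$.
\end{theorem}

Taking $O\ne\varnothing$ and combining the two theorems gives the critical values.

\begin{corollary}
Assume $g\ge\sigma^2/2$, $K>0$ and $R\ne1$. The annuitization region is empty or a half-line $[b,\infty)$ for all $N$, all $N$-jump models and all $c,\nu$ if and only if $R\le R_c$. The same statement for $1$-jump models holds if and only if $R\le1/3$.
\end{corollary}

The individuals in Theorem~\ref{neg} have the same current mortality and assign the same money's worth to the annuity. When $N=1$, they all follow threshold rules after the shock (Proposition~\ref{const}). Their behaviour before the shock is nevertheless arbitrary on $(\underline x,\overline x)$. Case (c) shows that Theorem~\ref{pos} needs some condition on the market, because it applies to each $R\in(0,1)$ once $\sigma$ is large.

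The examples may require large $\mu_M$, $c$ and jump intensities, and we make no claim of sharpness when these are bounded in advance. For $R>1$ the shock in our examples raises mortality. For $R<1$ the first shock lowers it with high probability. We do not treat logarithmic utility, or determine the critical value for a fixed $N\ge2$.

\section{Numerical illustration}\label{s:num}

The figures in this section are rounded evaluations of explicit formulae. No proof relies on them.

The function $F$ solves $F''+sF'=(2+p)F$. Summing its Taylor series gives $R_c\approx0.302$, with $\kappa\approx0.44$. The calibration in \cite[Table~1]{BDS} has
\[
g=0.026358,\qquad \sigma=0.152952,\qquad \alpha=0.0615,\qquad \rho=0.0404.
\]
Since $\sigma^2/2\approx0.0117$, Theorem~\ref{pos} applies to this market.

Gaps can also occur at moderate mortality rates. Take $R=2$, together with the values $K=1500$ and $\mu_0=0.044623$ of \cite{BDS}, and let the shock move the mortality force to values near $\mu_*=0.12$. In the notation of Section~\ref{s:neg},
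\[
z_*\approx0.517,\qquad k_*\approx1.49,\qquad \Theta(z_*,\mu_*)\approx2.41,\qquad \partial_\mu\Theta(z_*,\mu_*)<0.
\]
The conditions of Proposition~\ref{crit} then give an annuity rate $c\approx5.8\%$ and a bequest weight $\nu\approx210$. This weight lies outside the range $[0,1]$ used for linear utility. For comparison, valuing a bequest $X$ as a perpetual income $cX$ would give the weight $1/(c\rho)\approx420$. For large $\lambda_1$, arbitrary gaps appear just below the wealth level $K/(1-z_*)\approx3100$.

\section{Optimal Annuitization with Constant Mortality Force}\label{s:const}

Let $K>0$. For $r>\max\{0,\chi(p)\}$, denote the roots of $\chi(s)=r$ by $\gamma=\gamma(r)>0$ and $-\Gamma=-\Gamma(r)<0$. Then $-\Gamma<p<\gamma$ and
\begin{equation}\label{roots}
\gamma\Gamma=\frac{2r}{\sigma^2},\qquad \Gamma-\gamma=\frac{2g}{\sigma^2}-1,\qquad
r-\cL=\frac{\sigma^2}2(\Gamma+x\partial_x)(\gamma-x\partial_x).
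\end{equation}
We first give a criterion that also covers one jump. Let $a>0$, and let $f$ be continuous with $|f|\le Cx^p$. Consider the stopping problem with discount rate $r$, running reward $f$ and terminal reward $au(x-K)$. Denote its value by $v$, and put
\[
v^\infty(x)=\E\int_0^\infty\e^{-rt}f(X_t)\ud t,\qquad H(x)=au(x-K)-v^\infty(x).
\]

\begin{lemma}\label{oned}
Let $\xi$ be exponential with rate $\Gamma$, and define $\Phi$ on $(0,1)$ by
\begin{equation}\label{Phi}
x^p\Phi(z)=a\big(\gamma u(x-K)-xu'(x-K)\big)-\frac\gamma r\,\E f(x\e^{-\xi}).
\end{equation}
Suppose that $\Phi\in C^1$ and $\Phi'>0$. If $\Phi$ has no zero, then $v=v^\infty$ and the stopping region is empty. If $\Phi(\beta)=0$ and $b=K/(1-\beta)$, then the stopping region is $[b,\infty)$. In that case $v=v^\infty+H(b)(x/b)^\gamma$ on $(0,b)$, $bH'(b)=\gamma H(b)$, and $(\cL-r)H<0$ on $[b,\infty)$.
\end{lemma}

\begin{proof}
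The resolvent of $X$ is given by $v^\infty(x)=r^{-1}\E f(x\e^{\xi'-\xi})$, where $\xi'$ is an independent exponential variable of rate $\gamma$. Hence $\gamma H-xH'=x^p\Phi$. Thus $x^{-\gamma}H$ has derivative $-x^{p-\gamma-1}\Phi$, and it tends to zero at infinity. Also $\Phi(0+)=-\infty$. By the Markov property,
\[
v=v^\infty+\sup_\tau\E\big[\ind_{\{\tau<\infty\}}\e^{-r\tau}H(X_\tau)\big].
\]
If $\Phi$ has no zero, then $H<0$, which proves the first claim.

Otherwise $x^{-\gamma}H$ has a strict maximum at $b$ and is positive on $[b,\infty)$. On that half-line, \eqref{roots} gives
\[
(r-\cL)H=\tfrac12\sigma^2x^p\big[(\Gamma+p)\Phi+(1-z)\Phi'\big]>0.
\]
Let $\bar H=H(b)(x/b)^\gamma$ on $(0,b)$ and $\bar H=H$ on $[b,\infty)$. This function is positive, $C^1$ and piecewise $C^2$, and it exceeds $H$ on $(K,b)$. By It\^o's formula, $\e^{-rt}\bar H(X_t)$ is a supermartingale. So the supremum is at most $\bar H$, and the entry time of $[b,\infty)$ attains this bound.
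\end{proof}

For constant mortality $\mu$, put $r=\rho+\mu$, $a(\mu)=1/r$ and
\[
\Theta(z,\mu)=\Big(1+\frac p\Gamma\Big)\Big(z^p-\frac p\gamma z^{p-1}\Big).
\]
The function $\Theta/p$ has a positive derivative in $z$.

\begin{proposition}\label{const}
Let $K>0$ and $R\ne1$, and let the mortality force be the constant $\mu$. If $\Theta(\beta,\mu)=k(\mu)$ has a solution $\beta\in(0,1)$, then $\cS=[b,\infty)$ with $b=K/(1-\beta)$. Otherwise $\cS=\varnothing$ and $V$ does not depend on $K$. In the first case the following hold, with $m=m(\cdot\,;k(\mu),a(\mu))$.
\begin{itemize}
\item[(i)] We have $w=\tilde w\ind_{\{z<\beta\}}$, where $\tilde w$ is smooth in $(z,\mu)$ and
\[
(\cA-r)\tilde w+m=0,\qquad \tilde w(\beta)=\tilde w'(\beta)=0,\qquad m(\beta)<0.
\]
\item[(ii)] The marginal cost $U_\mu=-\partial_KV$ equals $a(\mu)u'(x-K)$ for $x\ge b$, and $a(\mu)u'(b-K)(x/b)^\gamma$ for $x<b$.
\item[(iii)] If $R<1$, then $\beta\ge p/\gamma$.
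\end{itemize}
\end{proposition}

\begin{proof}
Apply Lemma~\ref{oned} with $f=k(\mu)u$ and $a=a(\mu)$. Then $\Phi$ is a positive multiple of $(\Theta-k(\mu))/p$. For (i), take $x^p\tilde w=H(b)(x/b)^\gamma-H(x)$ and note that $(\cL-r)H=x^pm$.

For (ii), $H(b)b^{-\gamma}$ is proportional to $K^{p-\gamma}$. Euler's identity $x\partial_xH+K\partial_KH=pH$ at $x=b$ gives $(\gamma-p)H(b)=Ka(\mu)u'(b-K)$, and the formula follows. Part (iii) follows from $k(\mu)\ge0$.
\end{proof}

\section{Threshold Rules with Stochastic Mortality Force}\label{s:pos}

In this section $0<R<1$ and $g\ge\sigma^2/2$. By \eqref{roots} and $\chi(1)=g$, we have $\Gamma(r)\ge\gamma(r)>1$ for $r\ge r_m$.

\subsection{One jump}

\begin{proof}[Proof of Theorem~\ref{pos}(ii)]
Proposition~\ref{const} covers the states after the jump. Fix a state $i$ before the jump, and let $\gamma,\Gamma,\xi$ correspond to $r=r_i$. We claim that, for every post-jump value $\mu$ and every $x>K$,
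\begin{equation}\label{claim}
\E U_\mu(x\e^{-\xi})\le u'(x-K)\Big[a(\mu)\Big(1+\frac R{\gamma z}\Big)+\frac1{r}\Big].
\end{equation}
If the post-jump region is empty, then $U_\mu=0$. Otherwise let $b$ and $\beta$ describe its threshold. For $x\le b$ the claim follows from $U_\mu\le U_\mu(b)\le a(\mu)u'(x-K)$.

Suppose that $x>b$, and put $\omega(s)=(1+s)^R-1-Rs/(1+s)$. For $s>0$,
\[
\frac{\omega'(s)}s=\frac R{1+s}\cdot\frac{(1+s)^R-(1+s)^{-1}}s.
\]
This is positive and decreasing, because the last numerator is concave and vanishes at zero. Hence $\omega$ increases, and $\omega(ls)\le l^2\omega(s)$ for $l\ge1$.

For $0\le t\le\log(x/b)$, let $z'=1-K\e^t/x\in[\beta,1)$ and $s=(\e^t-1)/z'$. Then
\[
\frac{x-K}{x\e^{-t}-K}=1+s,\qquad \frac s{1+s}=\frac{1-\e^{-t}}z\le\frac tz.
\]
It follows that
\[
\frac{U_\mu(x\e^{-t})}{U_\mu(x)}\le1+\frac{Rt}z+\frac{\omega(\e^t-1)}{\beta^2}.
\]
The inequality persists for $t>\log(x/b)$, where its left side decreases and its right side increases. Since $\Gamma>1$ and $R\le1/3$,
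\[
\E\,\omega(\e^\xi-1)=\frac{R(R+1)}{(\Gamma-R)(\Gamma+1)}\le\frac{R(R+1)}{\Gamma^2}\le\frac{p^2}{\Gamma^2}.
\]
Let $\gamma_\mu,\Gamma_\mu$ correspond to $\rho+\mu$. Proposition~\ref{const}(iii) and \eqref{roots} give
\[
\frac{p^2}{\beta^2\Gamma^2}\le\frac{\gamma_\mu^2}{\Gamma^2}\le\frac{\gamma_\mu\Gamma_\mu}{\gamma\Gamma}=\frac1{a(\mu)r}.
\]
Together with $\E\xi=1/\Gamma\le1/\gamma$, this proves \eqref{claim}.

We now apply Lemma~\ref{oned} to \eqref{rec}. By homogeneity, $\Phi$ does not depend on $K$, so we may compute $\Phi'$ by differentiating \eqref{Phi} in $K$ at fixed $x$. By Proposition~\ref{const}(ii)--(iii), $U_\mu$ is bounded uniformly in $x$ and $\mu$, and locally uniformly in $K$. We can therefore differentiate under the expectations. Using $ra_i=1+\lambda\hat a_i$ and \eqref{claim}, we obtain
\begin{align*}
\frac r\gamma x^{p-1}\Phi'(z)
&=(1+\lambda\hat a_i)u'(x-K)\Big(1+\frac R{\gamma z}\Big)-\lambda\E\hat U(x\e^{-\xi})\\
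&\ge u'(x-K)\Big(1+\frac R{\gamma z}-\frac\lambda r\Big)>0.\qedhere
\end{align*}
\end{proof}

\subsection{A lower bound on the purchase level}
We first consider a Brownian motion with a known horizon $T>0$.

\begin{lemma}\label{BM}
Let $y\in\mathbb R$.
\begin{itemize}
\item[(i)] If $y<\kappa\sqrt T$ and $\eta=\inf\{t\le T:y+B_t\ge\kappa\sqrt{T-t}\}\wedge T$, then
\[
\E[(T-\eta)(y+B_\eta)_+^p]>Ty_+^p.
\]
\item[(ii)] For every stopping time $\tau$, we have $\E[(T-\tau)_+(y+B_\tau)_+^p]\le T\max\{y,\kappa\sqrt T\}^p$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $h(y,t)=\kappa^pF(\kappa)^{-1}\E[(y+B_t)_+^{2+p}]$. By scaling and the definition of $\kappa$, we have $h(y,t)\ge ty_+^p$. For $t>0$, equality holds exactly when $y=\kappa\sqrt t$. The process $h(y+B_t,T-t)$ is a martingale on $[0,T]$. At time $\eta$ it equals the payoff, since on $\{\eta=T\}$ we have $y+B_T\le0$ and both vanish. This proves (i).

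For (ii), let $T'=\max\{T,y_+^2/\kappa^2\}$. Then $y\le\kappa\sqrt{T'}$ and $(T-\tau)_+\le(T/T')(T'-\tau)_+$. So the expectation is at most $(T/T')h(\kappa\sqrt{T'},T')=T(\kappa\sqrt{T'})^p$.
\end{proof}

For the rest of this section the mortality force and $K\in\mathbb R$ are arbitrary. We set $u=0$ on $(-\infty,0]$ and allow all stopping times in \eqref{V}. The value is unchanged, because replacing $\tau$ by $\infty$ on $\{X_\tau\le K\}$ cannot lower the payoff.

\begin{proposition}\label{low}
An optimal stopping time exists, and every optimal $\tau$ satisfies
\begin{equation}\label{region}
1-K/X_\tau\ge\kappa\sigma\sqrt{a_\tau}\qquad\text{a.s. on }\{\tau<\infty\}.
\end{equation}
\end{proposition}

\begin{proof}
We use the following existence theorem \cite{EK,KQ}. A non-negative c\`adl\`ag adapted reward on a compact time interval, with integrable supremum, has an optimal stopping time if its expectation is continuous along monotone sequences of stopping times. The reward in \eqref{V} is the optional projection of
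\[
\int_0^tD_sk(\mu_s)u(X_s)\ud s+u(X_t-K)\int_t^\infty D_s\ud s.
\]
By \eqref{sup}, this process is continuous on $[0,\infty]$, and both it and the reward have integrable suprema. So the theorem applies.

Suppose that an optimal $\tau$ violates \eqref{region} on an event of positive probability. On that event put $y=(1-K/X_\tau)/\sigma$ and $\tilde B_t=B_{\tau+t}-B_\tau$. Since $g\ge\sigma^2/2$, we have $X_{\tau+t}\ge X_\tau\e^{\sigma\tilde B_t}$, and so
\[
X_{\tau+t}-K\ge\sigma X_\tau(y+\tilde B_t).
\]
Since $D$ decreases,
\[
\E[D_{\tau+t}a_{\tau+t}\mid\cF_\tau]=D_\tau a_\tau-\E\Big[\int_\tau^{\tau+t}D_s\ud s\Bigm|\cF_\tau\Big]\ge D_\tau(a_\tau-t).
\]
Let $\eta$ be the time in Lemma~\ref{BM}(i) for $\tilde B$ and $T=a_\tau$. The process $\tilde B$ is independent of $\cF_\tau\vee\cH_\infty$. We can therefore integrate out mortality first, which gives
\begin{align*}
\E[D_{\tau+\eta}a_{\tau+\eta}u(X_{\tau+\eta}-K)\mid\cF_\tau]
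&\ge p^{-1}D_\tau(\sigma X_\tau)^p\,\E[(a_\tau-\eta)(y+\tilde B_\eta)_+^p\mid\cF_\tau]\\
&>D_\tau a_\tau u(X_\tau-K).
\end{align*}
The running reward is non-negative. Waiting for the extra time $\eta$ on this event is thus strictly better than $\tau$, a contradiction.
\end{proof}

\subsection{The marginal cost of the fee}

\begin{proposition}\label{marg}
Let $R\le R_c$ and $x>\max(K,0)$. Every stopping time satisfying \eqref{region} also satisfies
\[
\E\big[\ind_{\{\tau<\infty\}}D_\tau a_\tau(X_\tau-K)^{-R}\big]\le a_0(x-K)^{-R}.
\]
\end{proposition}

\begin{proof}
For all $x>0$ and $a>0$, define
\[
\Psi(x,a)=ax^{-R}\max\{z,\kappa\sigma\sqrt a\}^{-R},\qquad \Psi(x,0)=0.
\]
Thus $\Psi=\min\{\Psi_1,\Psi_2\}$, where
\[
\Psi_1=a(x-K)^{-R},\qquad \Psi_2=(\kappa\sigma x)^{-R}a^{1-R/2},
\]
and $\Psi_1=\infty$ for $x\le K$. In particular, $\Psi$ is concave and increasing in $a$.

\emph{Step 1: a known horizon.} Let $0<a<2/\sigma^2$. Where $z\ge\kappa\sigma\sqrt a$, the inequality $2\kappa^2\ge R(R+1)$ gives
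\[
(\cL-\partial_a)\Psi_1=(x-K)^{-R}\Big(\frac{a\sigma^2R(R+1)}{2z^2}-\frac{agR}z-1\Big)\le0.
\]
Moreover $\chi(-R)\le\sigma^2R^2/2$, so everywhere
\[
(\cL-\partial_a)\Psi_2=\frac{\Psi_2}a\Big(a\chi(-R)-1+\frac R2\Big)\le\frac{\Psi_2}a\Big(R^2-1+\frac R2\Big)\le0.
\]

Consider $\Psi(X_t,a-t)$ for $t\le a-\eps$. Write $\Psi_1=ax^{-R}z^{-R}$, and replace $z$ in this formula by a smooth positive function of $z$ that equals $z$ for $z\ge\kappa\sigma\sqrt\eps/2$ and stays below $\kappa\sigma\sqrt\eps$ otherwise. Both branches are now smooth, and their minimum is unchanged. In the It\^o--Tanaka formula for a minimum, the local time has a negative sign. The drift of the active branch is non-positive by the two inequalities above. Hence $\Psi(X_t,a-t)$ is a non-negative local supermartingale, and therefore
\begin{equation}\label{det}
\E\,\Psi(X_h,a)\le\Psi(x,a+h)\qquad\text{if }a,h>0\text{ and }a+h<2/\sigma^2.
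\end{equation}

\emph{Step 2: arbitrary mortality.} We have $a_t\le1/r_m<1/g\le2/\sigma^2$. Let $0<h<2/\sigma^2-1/r_m$ and $t=s+h$, and put
\[
d=\E[D_t/D_s\mid\cF_s]\in(0,1],\qquad A=\E[a_tD_t/D_s\mid\cF_s].
\]
Then $a_s=A+\E[\int_s^t(D_v/D_s)\ud v\mid\cF_s]\ge A+hd$. Condition on $\cF_s\vee\cH_\infty$ and use \eqref{det}, and then apply Jensen's inequality. This gives
\begin{align*}
\E[(D_t/D_s)\Psi(X_t,a_t)\mid\cF_s]
&\le\E[(D_t/D_s)\Psi(X_s,a_t+h)\mid\cF_s]\\
&\le d\,\Psi(X_s,A/d+h)\le\Psi(X_s,A+hd)\le\Psi(X_s,a_s).
\end{align*}
The third inequality uses concavity and $\Psi(x,0)=0$. Thus $D_t\Psi(X_t,a_t)$ is a non-negative right-continuous supermartingale. Under \eqref{region} we have $\Psi=\Psi_1$ at time $\tau$, while $\Psi\le\Psi_1$ at time zero. Optional sampling completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{pos}(i)]
Let $v(z)=a_0u(z)+w(z)$ be the value for $x=1$ and $K=1-z$. It is continuous, since $|u(y)-u(y')|\le|y-y'|^p/p$. Fix $z>0$, let $\tau$ be optimal for $v(z)$, and put $Y=X_\tau-1+z$. By \eqref{region}, $Y>0$ on $\{\tau<\infty\}$. Using the same time for $z-\delta$ gives
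\[
\frac{v(z)-v(z-\delta)}\delta\le\E\Big[\ind_{\{\tau<\infty\}}D_\tau a_\tau\frac{u(Y)-u(Y-\delta)}\delta\Big].
\]
Since $s^p\ge s$ on $[0,1]$, the quotient inside the expectation is at most $Y^{-R}/p$. By Proposition~\ref{marg} and dominated convergence, the upper left Dini derivative of $v$ is at most $a_0z^{-R}=a_0u'(z)$.

The continuous function $w$ therefore has a non-positive upper left Dini derivative everywhere, so it is non-increasing. Also $w\ge0$, and Proposition~\ref{low} gives $w>0$ on $(0,\kappa\sigma\sqrt{a_0})$. Its zero set is thus $[z_0,\infty)$ for some $z_0\in(0,\infty]$.
\end{proof}

\section{Arbitrary Annuitization Regions with Jumps in the Mortality Force}\label{s:neg}

In this section $K>0$, and we no longer assume $g\ge\sigma^2/2$. From \eqref{m},
\begin{equation}\label{Q}
\partial_zm(z;k,a)=-z^{-R-2}Q_a(z),\qquad Q_a(z)=z^2+agRz-\tfrac12a\sigma^2R(R+1).
\end{equation}
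The polynomial $Q_a$ has one negative root and one positive root $z_*(a)$. The positive root is the unique maximizer of $m(\cdot\,;k,a)$, and it satisfies
\begin{equation}\label{zstar}
z_*(a)<1\iff a\chi(-R)<1,\qquad z_*(a)\sim\sigma\sqrt{aR(R+1)/2}\quad\text{as }a\to0.
\end{equation}
Substituting $Q_a(z_*)=0$ into \eqref{m} shows that the maximum of $m$ is zero exactly when $k$ equals
\begin{equation}\label{kstar}
k_*(a)=\frac{z_*^p}{R+1}\Big(2-\frac{pag}{z_*}\Big).
\end{equation}

\subsection{Recovering the law of the shock}

\begin{proposition}\label{crit}
Fix $c$, $\nu$, an initial state $(0,\mu_0)$, and all the data of an $N$-jump model except $\lambda_1$ and $q(0,\mu_0,\cdot)$. Let $a_*>0$ satisfy $z_*=z_*(a_*)<1$, and assume the following.
\begin{itemize}
\item[(A)] Two states $(1,\mu^\pm)$ have annuity values $a^-<a_*<a^+$, and their excess values vanish on $[z_-,1)$ for some $z_-<z_*$.
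\item[(B)] There is $\bar\mu\in(\mu_m,\mu_M)$ such that mortality started from $(1,\mu)$ stays constant for all $\mu$ near $\bar\mu$. The function $\mu\mapsto\Theta(z_*,\mu)-k(\mu)$ has a simple zero at $\bar\mu$. The function $\bar m=m(\cdot\,;k(\bar\mu),a(\bar\mu))$ satisfies $\bar m(z_*)+\bar m'(z_*)\le0$.
\item[(C)] $k(\mu_0)=k_*(a_*)$.
\end{itemize}
Then there are $K<\underline x<\overline x$ such that, for all sufficiently large $\lambda_1$ and every open $O\subset(\underline x,\overline x)$, some law $q(0,\mu_0,\cdot)$ gives $a_{(0,\mu_0)}=a_*$ and
\[
\cS_{(0,\mu_0)}\cap[\underline x,\infty)=[\underline x,\infty)\setminus O.
\]
\end{proposition}

\begin{proof}
Put $m_0=m(\cdot\,;k(\mu_0),a_*)$. By (C) and \eqref{Q}, we have $m_0\le0$, $m_0(z_*)=m_0'(z_*)=0$ and $m_0''(z_*)<0$.

By (B) and the implicit function theorem, each $\beta$ near $z_*$ is the threshold of a constant mortality $\mu(\beta)$, where $\mu(\cdot)$ is smooth and $\mu(z_*)=\bar\mu$. By Proposition~\ref{const}(i), its excess value is $\tilde w(z,\beta)\ind_{\{z<\beta\}}$. The function $\tilde w$ is smooth, $\tilde w=\tilde w_z=0$ on the diagonal, and
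\[
d(\beta):=\tilde w_{zz}(\beta,\beta)>0.
\]

\emph{Step 1: a third-order inequality.} We show that, at $z=\beta=z_*$,
\begin{equation}\label{third}
\frac{m_0'''}{m_0''}<-\frac{2(R+1)}{z}<\frac{\tilde w_{zzz}}{\tilde w_{zz}}.
\end{equation}
By \eqref{Q}, the left side equals $2/Q_{a_*}'(z)-2(R+2)/z$. The other root of $Q_{a_*}$ is negative, so $Q_{a_*}'(z)>z$. This gives the first inequality.

Differentiating the equation in Proposition~\ref{const}(i) gives
\[
\frac{\tilde w_{zzz}}{\tilde w_{zz}}=\frac{\bar m'}{\bar m}+\frac{2(R+1-g/\sigma^2)}{1-z}.
\]
Since $\bar m(z)<0$, condition (B) gives $\bar m'/\bar m\ge-1$. The equation $Q_{a_*}(z)=0$ implies $2g/\sigma^2<(R+1)/z$. Hence
\[
\frac{\tilde w_{zzz}}{\tilde w_{zz}}+\frac{2(R+1)}z>-1+\frac{R+1}{z(1-z)}>0.
\]

\emph{Step 2: a positive solution of the inverse problem.} Put
\[
A=-m_0''(z_*)/d(z_*)>0,\qquad j=-m_0-A\tilde w(\cdot,z_*).
\]
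Then $j=j'=j''=0$ at $z_*$, and \eqref{third} gives $j'''(z_*)<0$.

Take $z_1\in(z_-,z_*)$ close to $z_*$. Let $f\in C^3([z_1,z_*])$ satisfy $f=f'=f''=0$ at $z_*$. We seek a measure $\pi=A\delta_{z_*}+\varrho(\beta)\ud\beta$ on $[z_1,z_*]$ such that
\begin{equation}\label{inv}
m_0(z)+\int\tilde w(z,\beta)\ind_{\{z<\beta\}}\,\pi(\mathrm d\beta)=f(z),\qquad z\in[z_1,z_*].
\end{equation}
This reads $\int_z^{z_*}\tilde w(z,\beta)\varrho(\beta)\ud\beta=j(z)+f(z)$. Both sides vanish at $z_*$ together with their first two derivatives. For continuous $\varrho$, three differentiations therefore give the equivalent equation
\[
d(z)\varrho(z)-\int_z^{z_*}\tilde w_{zzz}(z,\beta)\varrho(\beta)\ud\beta=-j'''(z)-f'''(z).
\]
This is a Volterra equation of the second kind with a continuous kernel. Its solution operator is bounded on $C([z_1,z_*])$.

For $f=0$, the solution has $\varrho(z_*)=-j'''(z_*)/d(z_*)>0$. Move $z_1$ closer to $z_*$ so that this solution is positive on the whole interval. There is then $\delta>0$ such that, whenever $\|f'''\|_\infty\le\delta$, equation \eqref{inv} is solved by a positive measure $\pi$. The masses $|\pi|$ of these measures are uniformly bounded.

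\emph{Step 3: the transition law.} Given such a measure $\pi$, set
\[
q(0,\mu_0,\cdot)=\frac1{\lambda_1}\int\delta_{\mu(\beta)}\,\pi(\mathrm d\beta)+q^+\delta_{\mu^+}+q^-\delta_{\mu^-},
\]
where $q^++q^-=1-|\pi|/\lambda_1$ and
\[
q^+a^++q^-a^-=a_*+\frac1{\lambda_1}\Big((\rho+\mu_0)a_*-1-\int a(\mu(\beta))\,\pi(\mathrm d\beta)\Big).
\]
Since $a^-<a_*<a^+$, both weights are positive for large $\lambda_1$, uniformly in $\pi$. For $i=(0,\mu_0)$, the identity $r_ia_i=1+\lambda_1\hat a_i$ gives $a_i=a_*$. By (A) and \eqref{inv},
\begin{equation}\label{gain}
m_i+\lambda_1\hat w_i=f\ \text{ on }[z_1,z_*],\qquad m_i+\lambda_1\hat w_i=m_0\le0\ \text{ on }[z_*,1).
\end{equation}
The bound following \eqref{sup} gives $w_i(z_1)\le C_0$, where $C_0>0$ does not depend on $\lambda_1$ or $\pi$.

\emph{Step 4: prescribing the gaps.} Fix $z_1<z_2<z_3<z_*$, and let $\underline x,\overline x$ correspond to $z_3,z_*$. Put
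\[
f_1(z)=-\delta_1(z_3-z)_+^4,\qquad w^\circ(z)=C_0\frac{(z_2-z)_+^3}{(z_2-z_1)^3},
\]
with $\delta_1>0$ so small that $\|f_1'''\|_\infty\le\delta/2$. On $[z_1,z_2]$, writing $s=z_2-z$, we have
\[
(\cA-r_i)w^\circ\le C_1s-C_2\lambda_1s^3\le C_3\lambda_1^{-1/2},
\]
with positive constants independent of $\lambda_1$. On the same interval, $f_1\le-\delta_1(z_3-z_2)^4$. For all large $\lambda_1$ we therefore have
\begin{equation}\label{bar}
(\cA-r_i)w^\circ+f_1\le0\quad\text{on }[z_1,z_*].
\end{equation}
Fix such a $\lambda_1$. No choice made so far depends on $O$.

Given $O$, choose a non-negative $\varphi\in C^\infty(\mathbb R)$ whose positivity set is $\{1-K/x:x\in O\}$. Such a function exists for every open set. Since $\varphi=0$ outside $(z_3,z_*)$, all its derivatives vanish at $z_*$. Put
\[
f=f_1-\eps(\cA-r_i)\varphi,
\]
with $\eps>0$ so small that $\|f'''\|_\infty\le\delta$. Construct $\pi$ and $q$ from this $f$.

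By \eqref{gain} and \eqref{bar}, Lemma~\ref{comp} applies to $\bar w=w^\circ+\eps\varphi$. Hence $w_i\le\eps\varphi$ on $[z_2,1)$, and $[\underline x,\infty)\setminus O\subset\cS_i$. On $O$ we have $f_1=0$, so \eqref{lag} vanishes for $\bar w=\eps\varphi$. Stopping on exit from $O$ and applying Dynkin's formula gives $w_i\ge\eps\varphi>0$ there.
\end{proof}

\subsection{Approaching a known lifetime}
For $R\le1/3$ and small $a_*$, we obtain (A) from chains that nearly attain the lower bound \eqref{region}.

\begin{lemma}\label{erl}
Let $R_c<R<1$ and $\nu=1$. There are finite jump chains started from two states $(1,\mu^\pm)$, with common intensities, and a number $a_*$ such that $z_*(a_*)<1$, $k_*(a_*)>0$, and \textup{(A)} holds for all sufficiently large $c$.
\end{lemma}

\begin{proof}
By Lemma~\ref{kappa}, we can fix $\kappa'$ with $\kappa<\kappa'<\sqrt{R(R+1)/2}$. We will choose $T>0$ small, then an integer $J$ large, and then $c$ large. Constants denoted by $C$ do not depend on these choices. Put $z_1=\kappa\sigma\sqrt T$ and $z_2=\kappa'\sigma\sqrt T$.

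Let $\mu^+=\mu_m$, $\mu^-=\mu_m+1$, $N=J+1$ and $\lambda_2=\dots=\lambda_N=J/T$. From $(1,\mu^\pm)$, the mortality force stays unchanged until the last jump. It then moves to $\mu^\sharp=\mu_m+1+J/T$.

Pathwise comparison gives $a^-<a^+$. As $J\to\infty$, the time of the last jump tends to $T$ in probability, so
\[
a^\pm\to\frac{1-\e^{-(\rho+\mu^\pm)T}}{\rho+\mu^\pm}=T+O(T^2).
\]
Choose any $a_*\in(a^-,a^+)$. For small $T$ and large $J$, \eqref{zstar} and \eqref{kstar} give $z_2<z_*(a_*)<1$ and $k_*(a_*)>0$. It remains to prove that $w_i=0$ on $[z_2,1)$ for every state $i$ of the two chains.

Start from such a state. Using an independent uniform variable, construct a time $\zeta$, independent of $B$, with $\PP(\zeta>t\mid\cF_\infty)=D_t$. Then $a_i=\E\zeta$, and the expected terminal reward in \eqref{V} is $\E[(\zeta-\tau)_+u(X_\tau-K)]$. The time $\zeta$ is stochastically dominated by a sum $\bar\zeta$ of $J+1$ independent exponential variables of mean $T/J$. In particular, $a_i\le2T$.

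Let $\Delta_t=\sup_{s\le t}|X_s/x-1-\sigma B_s|$. The equation for $X$ and Doob's inequality give $\E\Delta_t\le Ct\e^{Ct}$. At $z=z_1$, on $\{\tau<\zeta\}$,
\[
x^{-p}(X_\tau-K)_+^p\le\sigma^p(\kappa\sqrt T+B_\tau)_+^p+\Delta_\zeta^p.
\]
Apply Lemma~\ref{BM}(ii), which involves no condition on $g$, conditionally on $\zeta$ and the mortality path. Subtracting $a_iz_1^p$ and using the stochastic domination gives
\[
p\,w_i(z_1)\le Ck(\mu^\sharp)+C\,\E\big[\bar\zeta^{1+p}\e^{C\bar\zeta}\big]
+z_1^p\,\E\Big[\bar\zeta\big((\bar\zeta/T)^{p/2}-1\big)_+\Big].
\]
Since $\E\e^{\bar\zeta/(2T)}\le4$, the second term is $O(T^{1+p})$ as $T\to0$, uniformly in $J$. The third term tends to zero as $J\to\infty$, because $\bar\zeta\to T$ in $L^2$. The first tends to zero as $c\to\infty$. For any prescribed $\eps>0$, our order of choices therefore ensures that $w_i(z_1)\le\eps T^{1+p/2}$ for all $i$.

Now put
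\[
\bar w(z)=\eps T^{1+p/2}\frac{(z_2-z)_+^3}{(z_2-z_1)^3}.
\]
On $[z_1,1)$ we have $\cA\bar w\le C\eps T^{p/2}$. For small $T$ and large $c$, we also have
\[
m_i(z)\le\frac{k(\mu^\sharp)}p-z^p\Big(\frac1p-\frac{2T|g|}{z_1}\Big)\le-\frac{(\kappa\sigma)^p}{2p}T^{p/2}.
\]
Prescribe $\eps$ at the outset so that these bounds give $\cA\bar w+m_i\le0$. If $\hat w_i\le\bar w$ on $[z_1,1)$, or if $i$ is the final state, then $(\cA-r_i)\bar w+m_i+\lambda\hat w_i\le0$. Backward induction with Lemma~\ref{comp} gives $w_i\le\bar w$ on $[z_1,1)$ for all $i$. Thus (A) holds with $z_-=z_2$.
\end{proof}

\subsection{Proof of Theorem \ref{neg}}
We verify the conditions of Proposition~\ref{crit}. Once $a_*$ and $\nu$ are chosen, write $z_*=z_*(a_*)$, $k_*=k_*(a_*)$ and
\[
G(\mu)=\frac{\alpha^p+\nu\mu}{\Theta(z_*,\mu)}.
\]
The simple zero in (B) is obtained by choosing $\bar\mu$ with $G(\bar\mu)>0$ and $G'(\bar\mu)\ne0$, and setting $c^p=G(\bar\mu)$. Condition (C) is then
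\begin{equation}\label{mu0}
\mu_0=(k_*c^p-\alpha^p)/\nu,
\end{equation}
and we must check that $\mu_0\ge\mu_m$. At the end we take $\mu_M$ larger than all the mortality values used. Except along the chains of Lemma~\ref{erl}, mortality stays constant after the first jump.

\begin{proof}[Proof for $R<1$]
Take $\nu=1$. We first find $a_*$ such that $z_*<1$, $k_*>0$, and (A) holds for all large $c$. In case (b), Lemma~\ref{erl} provides it.

In cases (a) and (c), take $N=1$ and $a_*=1/(\rho+\mu_*)$, where $\mu_*>\mu_m$ is chosen so that
\[
p/\gamma(1/a_*)<z_*<1,\qquad k_*>0.
\]
In case (a), every large $\mu_*$ works. Indeed, $z_*\to0$, $a_*/z_*\to0$, and $\gamma z_*\to\sqrt{R(R+1)}$, which exceeds $p$ because $R>1/3$. In case (c), take $1/a_*$ slightly larger than $\chi(-R)$. Then $z_*$ is slightly smaller than $1$, while $\gamma>1$ and $a_*g<1$, so the inequalities hold again.

Choose $z_-\in(p/\gamma,z_*)$, and take $\mu^+<\mu_*<\mu^-$ close to $\mu_*$. Then $\Theta(z_-,\mu^\pm)>0$, so $\Theta(z_-,\mu^\pm)>k(\mu^\pm)$ for large $c$. Proposition~\ref{const} gives (A).

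In all three cases, $\Theta(z_*,\mu)\to z_*^p$ as $\mu\to\infty$, and hence $G(\mu)\to\infty$. There are therefore arbitrarily large $\bar\mu$ with $G'(\bar\mu)>0$. Along these values $c=G(\bar\mu)^{1/p}$ tends to infinity, and so does $\mu_0$ in \eqref{mu0}. Take $\bar\mu$ so large that (A) holds, $c>\mu_m$, $\mu_0>\mu_m$, $a(\bar\mu)\le a_*$, and $\bar\mu$ exceeds all the mortality values used in (A). By \eqref{Q},
\begin{equation}\label{mprime}
\bar m'(z_*)=z_*^{-R}\big(a(\bar\mu)/a_*-1\big),
\end{equation}
which is non-positive. Proposition~\ref{const}(i) gives $\bar m(z_*)<0$, so (B) holds.
\end{proof}

\begin{proof}[Proof for $R>1$]
Take $N=1$ and $a_*=1/(\rho+\mu_*)$ with $\mu_*$ large. As $\mu_*\to\infty$, we have $z_*\to0$, $\gamma\sim\Gamma\to\infty$ and $\gamma z_*\to\sqrt{R(R+1)}$. Thus
\[
\frac{k_*}{\Theta(z_*,\mu_*)}\to\vartheta:=\frac2{R+1}\Big(1+\frac{R-1}{\sqrt{R(R+1)}}\Big)^{-1}\in(0,1).
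\]
Set $\nu=2\alpha^p/(\vartheta\mu_*)$, which lies in $(0,1]$ for large $\mu_*$. Since $\Gamma'=\gamma'>0$ and $p<0$, for large $\mu_*$ we have
\[
\partial_\mu\log\Theta(z_*,\mu_*)=p\gamma'\Big(\frac1{\gamma(\gamma z_*-p)}-\frac1{\Gamma(\Gamma+p)}\Big)<0.
\]
Hence $G'>0$ near $\mu_*$.

Choose $\bar\mu<\mu^+<\mu_*<\mu^-$ in this neighbourhood, and set $c^p=G(\bar\mu)$. Then $G(\mu^\pm)>c^p$, that is, $k(\mu^\pm)>\Theta(z_*,\mu^\pm)$. As $p<0$, Proposition~\ref{const} places both thresholds strictly below $z_*$. This gives (A).

As $\bar\mu\uparrow\mu_*$, the derivative in \eqref{mprime} tends to zero. Meanwhile $\bar m(z_*)$ tends to $m(z_*;\Theta(z_*,\mu_*),a_*)$, which is negative by Proposition~\ref{const}(i). So (B) holds when $\bar\mu$ is close enough to $\mu_*$.

We may also require that $G(\bar\mu)/G(\mu_*)\to1$ as $\mu_*\to\infty$. Then $k_*c^p\to(2+\vartheta)\alpha^p$, and \eqref{mu0} gives
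\[
\mu_0/\mu_*\to\vartheta(1+\vartheta)/2\in(0,1).
\]
Finally, $\Theta(z_*,\mu_*)\to\infty$, so $c^p\to0$ and $c\to\infty$. For large $\mu_*$ we thus have $\mu_0>\mu_m$ and $c>\mu_m$.
\end{proof}

\appendix
\section{The critical constant}

\begin{proof}[Proof of Lemma~\ref{kappa}]
For $2<n<3$ and $s\ge0$, put $F_n(s)=\E[(s+B_1)_+^n]$, $\ell=F_n'/F_n$ and $h=F_n''/F_n$. Let $Y$ have density proportional to $t^n\e^{st-t^2/2}$ on $(0,\infty)$. Differentiation and Gaussian integration by parts give
\[
\ell=\E Y-s=n\,\E Y^{-1},\qquad h=n(n-1)\E Y^{-2}=n-s\ell.
\]
Integration by parts also gives $\Cov(Y-n/Y,f(Y))=\E f'(Y)$ for $f(t)=t$ and for $f(t)=\log t$. Strictly increasing functions of $Y$ have positive covariance, so
\[
\Var Y<1,\qquad \Cov(Y,\log Y)<\E Y^{-1}=\ell/n.
\]
It follows that
\[
\partial_sh=n(n-1)\Cov(Y,Y^{-2})<0,\qquad
\partial_nh=1-s\Cov(Y,\log Y)\ge h/n>0.
\]
Moreover, $h=n$ at $s=0$, and $h\to0$ as $s\to\infty$.

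For $n=2+p$, the logarithmic derivative of $s^p/F_n(s)$ is $(h-2)/s$. The unique maximizer $\kappa_p$ is therefore the solution of $h=2$. By the implicit function theorem, it is continuous and strictly increasing in $p$. This proves the monotonicity claimed in the lemma.

Finally, $h-\ell^2=\partial_s\ell=\Var Y-1\in(-1,0)$. At $s=\kappa_p$ we have $h=2$ and $\ell=p/\kappa_p$, whence
\[
p^2/3<\kappa_p^2<p^2/2.
\]
Thus $\kappa_{1-R}^2-R(R+1)/2$ is positive at $R=0.27$ and negative at $R=1/3$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BL} M.~Beibel and H.~R.~Lerche. A new look at optimal stopping problems related to mathematical finance. \emph{Statist. Sinica} 7 (1997), 93--108.

\bibitem{B} M.~Buttarazzi. Optimal annuitization time under a mortality shock. arXiv:2604.09342, 2026.

\bibitem{BDS} M.~Buttarazzi, T.~De Angelis and G.~Stabile. Optimal annuitization with stochastic mortality: piecewise deterministic mortality force. arXiv:2509.13091, 2025 (revised version).

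\bibitem{C} P.~Carr. Randomization and the American put. \emph{Rev. Financ. Stud.} 11 (1998), 597--626.

\bibitem{CST} S.~Christensen, P.~Salminen and B.~Q.~Ta. Optimal stopping of strong Markov processes. \emph{Stochastic Process. Appl.} 123 (2013), 1138--1159.

\bibitem{DS} T.~De Angelis and G.~Stabile. On the free boundary of an annuity purchase. \emph{Finance Stoch.} 23 (2019), 97--137.

\bibitem{EW} E.~Ekstr\"om and H.~Wanntorp. Optimal stopping of a Brownian bridge. \emph{J. Appl. Probab.} 46 (2009), 170--180.

\bibitem{EK} N.~El Karoui. Les aspects probabilistes du contr\^ole stochastique. In \emph{\'Ecole d'\'Et\'e de Probabilit\'es de Saint-Flour IX}, Lecture Notes in Math. 876, Springer, 1981.

\bibitem{HD} D.~Hainaut and G.~Deelstra. Optimal timing for annuitization, based on jump diffusion fund and stochastic mortality. \emph{J. Econom. Dynam. Control} 44 (2014), 124--146.

\bibitem{KQ} M.~Kobylanski and M.-C.~Quenez. Optimal stopping time problem in a general framework. \emph{Electron. J. Probab.} 17 (2012), no.~72.

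\bibitem{LPG} X.~Liang, X.~Peng and J.~Guo. Optimal investment, consumption and timing of annuity purchase under a preference change. \emph{J. Math. Anal. Appl.} 413 (2014), 905--938.

\bibitem{MY} M.~A.~Milevsky and V.~R.~Young. Annuitization and asset allocation. \emph{J. Econom. Dynam. Control} 31 (2007), 3138--3177.

\bibitem{RZ} N.~Rodosthenous and H.~Zhang. Beating the Omega clock: an optimal stopping problem with random time-horizon under spectrally negative L\'evy models. \emph{Ann. Appl. Probab.} 28 (2018), 2105--2140.

\bibitem{Sh} L.~A.~Shepp. Explicit solutions to some problems of optimal stopping. \emph{Ann. Math. Statist.} 40 (1969), 993--1010.

\bibitem{S} G.~Stabile. Optimal timing of the annuity purchase: combined stochastic control and optimal stopping problem. \emph{Int. J. Theor. Appl. Finance} 9 (2006), 151--170.

\end{thebibliography}

\end{document}
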